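\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\minimize}{minimize}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}[2]{D_{\mathrm{KL}}(#1\,\Vert\,#2)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\ea}{\varepsilon_{\mathrm{approx}}}
\newcommand{\ed}{\varepsilon_{\mathrm{dual}}}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}

\title{Dual Training of Constrained Diffusion Models\\ without Constraint Qualifications}
\author{Claude}
\date{Autonomous unpublished manuscript}

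\begin{document}
\maketitle

\begin{abstract}
A constrained diffusion model fits one data distribution while keeping its losses on $m$ other distributions below given thresholds. Khalafi, Ding and Ribeiro showed that the optimal model generates a mixture of these distributions, and bounded the total variation (TV) error of dual training. Their bound grows with the square root of the parametrization gap, the number of constraints, the data radius, the multipliers, and the inverse curvature of the dual function. We prove that, apart from the discretization error of the sampler, the error is at most a constant times the parametrization gap. We assume neither strict feasibility nor linear independence of the constraints. We then give a multiplicative dual algorithm whose optimization error after $H$ rounds of inexact training is $\widetilde O(H^{-1/2})$, with logarithmic dependence on $m$ and no bound on the losses or the multipliers. Estimating the constraints with variance $V$ adds $\widetilde O((V/H)^{1/4})$. Lower bounds show that the dependence on the parametrization gap is optimal, and that the noise term is optimal up to a logarithm for methods driven by constraint estimates.
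\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion models~\cite{ho2020} are often asked to do more than reproduce a dataset. They may have to represent minority classes, or retain what they learned before fine-tuning. Khalafi, Ding and Ribeiro~\cite{kdr2024} express such requirements as $m$ constraints on the training loss. They show that the ideal solution generates a mixture $q^\star$ of the data distributions, and they train a neural network by ascent on the Lagrangian dual. Their main result~\cite[Theorem~3]{kdr2024} bounds the error of the model $\bar p^\star$ trained at an optimal dual variable $\bar\lambda^\star$:
\begin{equation}\label{eq:old}
\TV(q^\star,\bar p^\star)\;\lesssim\;\frac{d^2\log^3T}{\sqrt T}
+\sqrt{\frac{m\,R\,(1+\norm{\bar\lambda^\star}_1)\,\nu_0}{\mu}}
+\sqrt d\,(\log^2T)\,\es .
\end{equation}
Here $d$ is the dimension, $T$ the number of diffusion steps, $R=T^c$ the data radius, $\nu_0$ the parametrization gap, $\es$ the score error, and $\mu$ the modulus of strong concavity of the dual function.

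The first and last terms come from the sampler, and later sampling theory reduces them. The middle term is the price of the constraints, and a better sampler does not change it. It grows polynomially in $T$ for fixed $\nu_0$. It is also infinite when the constraint gradients are linearly dependent, which always happens if every class of a dataset has its own constraint (Remark~\ref{rem:licq}).

In this paper we show that this price need not be paid. The proof of~\eqref{eq:old} passes through the distance between two multipliers, which is ill conditioned. We compare the mixtures directly. This gives three results.
\begin{itemize}
\item[(i)] For the same model as in~\eqref{eq:old}, assuming of the constraints only that they are feasible,
\begin{equation}\label{eq:new}
\TV(q^\star,\bar p^\star)\;\lesssim\;\frac{d\log^2T}{T}+\sqrt{\log T}\,\min\{\nu_0,\es\}
\end{equation}
(Theorem~\ref{thm:static} and Corollary~\ref{cor:static}). Up to a constant, this is the guarantee of~\cite{jzl2025} for an \emph{unconstrained} model. The sampler rate is theirs; the removal of the middle term is ours.
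\item[(ii)] We give a dual algorithm with a finite-time guarantee under inexact training and noisy constraint estimates (Theorem~\ref{thm:alg}). The number of rounds is logarithmic in $m$, and the guarantee holds even if no optimal multiplier exists. The corresponding result~\cite[Theorem~4]{kdr2024} is asymptotic and depends on $\mu$, $R$ and the multipliers. Our main tool is a data-processing inequality for the discrete-time score-matching loss (Lemma~\ref{lem:dp}).
\item[(iii)] We prove lower bounds that match our dependence on the parametrization gap and the dual accuracy and, up to a logarithm, on the noise (Theorem~\ref{thm:lower}).
\end{itemize}

\noindent\textbf{Related work.}
In general constrained learning, Chamon et al.~\cite{chamon2023} bound the gap in optimal value under strict feasibility. Elenter, Chamon and Ribeiro~\cite{elenter2024} control Lagrangian minimizers through the curvature of the dual function, under linear independence of the constraints. The proof of~\eqref{eq:old} takes the same route. Those results cover more general losses than ours, since we use the fact that all constraints apply one quadratic loss to different distributions.

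Later work on constrained generation treats alignment and composition~\cite{khdr2025}, unlearning~\cite{krd2026}, dual updates during inference~\cite{hur2026}, and flow matching with sample-wise constraints~\cite{hla2026}. Cheng et al.~\cite{cheng2026} study the statistical theory of multi-objective diffusion training. These papers address different problems. We know of no earlier bound for the problem of~\cite{kdr2024} that is free of both dual curvature and multiplier size. On the sampling side, Li and Yan~\cite{liyan2025} obtained the rate $\widetilde O(d/T)$, Jiao, Zhou and Li~\cite{jzl2025} sharpened it, and Chen et al.~\cite{ccdr2026} reached high accuracy with a different sampler. We use the sampler only through one inequality,~\eqref{eq:sampler}, so our theorems apply to any sampler that satisfies it.

Several ingredients have classical sources. Lemma~\ref{lem:pyth} is the bias--variance identity for Bregman losses~\cite{banerjee2005}. Our algorithm and its entropy potential descend from those of Arimoto and Blahut~\cite{arimoto1972,blahut1972}, and entropic ascent on mixture weights is used for minimax learning in~\cite{thudi2024}. In continuous time, an inequality like Lemma~\ref{lem:dp} follows from the relative de Bruijn identity~\cite{lyu2009,song2021}. Measuring dimension by a covering number follows~\cite{liyan2025}. Lemma~\ref{lem:central} is a form of the central condition of~\cite{vanerven2015}.

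\section{Preliminaries}\label{sec:prelim}

We fix the diffusion processes in Section~\ref{sec:process} and relate the training loss to the sampling error in Section~\ref{sec:loss}.

\subsection{Forward and backward processes}\label{sec:process}

Given $x_0\in\R^d$, the forward process is $x_t=\sqrt{\alpha_t}\,x_{t-1}+\sqrt{\beta_t}\,W_t$ for $t=1,\dots,T$, where $\alpha_t=1-\beta_t$ and the $W_t$ are independent standard Gaussian vectors. Put $\bar\alpha_t=\prod_{j\le t}\alpha_j$ and $\sigma_t^2=1-\bar\alpha_t$. We use the schedule of~\cite{liyan2025,jzl2025}, which is that of~\cite{kdr2024} up to an index shift:
\[
\beta_1=T^{-c_0},\qquad \beta_{t+1}=c_T\min\{\beta_1(1+c_T)^t,1\},\qquad c_T=\frac{c_1\log T}{T}.
\]
The constants $c_0$ and $c_1/c_0$ are sufficiently large, and $T\ge2$ is such that $c_T\le 1/4$. A score model $s$ defines the backward process
\[
y_T\sim\mathcal N(0,I),\qquad y_{t-1}=\frac{y_t+\beta_t\,s(y_t,t)+\sqrt{\beta_t}\,W_t'}{\sqrt{\alpha_t}},\quad t=T,\dots,2,
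\]
with fresh standard Gaussian vectors $W'_t$. We write $p_s$ for the law of $y_1$.

Let $q^0$ be the data distribution and $q^1,\dots,q^m$ the constraint distributions. Let $\Delta$ be the set of probability vectors on $\{0,\dots,m\}$. For $w\in\Delta$, put $q_w=\sum_iw_iq^i$. The densities of $x_t$ under $q^i$ and $q_w$ are $q^i_t$ and $q_{w,t}$, and their scores are $s^i(\cdot,t)=\nabla\log q^i_t$ and $s_w(\cdot,t)=\nabla\log q_{w,t}$. Errors are measured against the marginal at time $1$, which~\cite{kdr2024} identifies with the data distribution. This is also the meaning of~\eqref{eq:old} and~\eqref{eq:new}.

\begin{assumption}[Bounded data]\label{as:bounded}
The union $\mathcal X$ of the supports of $q^0,\dots,q^m$ lies in the ball of radius $T^c$ about the origin, for a constant $c>0$.
\end{assumption}

Assumption~\ref{as:bounded} is in force throughout. The symbols $\lesssim$ and $O(\cdot)$ hide factors depending only on $c,c_0,c_1$.

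\subsection{Training loss and sampling error}\label{sec:loss}

Fix weights $\omega_t\in[\beta_t/2,\beta_t]$ and define
\[
\norm{s}_w^2=\sum_{t=2}^T\omega_t\,\E_{x\sim q_{w,t}}\norm{s(x,t)}^2,\qquad
\ell_i(s)=\sum_{t=2}^T\omega_t\,\E_{x\sim q^i_t}\norm{s(x,t)-s^i(x,t)}^2 .
\]
Let $\cS$ be the Hilbert space defined by $\norm{\cdot}_w$ for uniform $w$. It contains every $s_w$, because $\norm{s_w(x,t)}\le(\norm x+T^c)/\sigma_t^2$.

For $\omega_t=\beta_t/2$, the loss $\ell_i(s)$ is the KL divergence between the forward and backward laws of $(x_1,\dots,x_T)$, up to a constant independent of $s$. The weights of~\cite{kdr2024} also lie in our range (Appendix~\ref{app:schedule}). Their losses are ours divided by $\sum_t\omega_t\le c_1\log T$.

\begin{lemma}[Sampling error; from~\cite{jzl2025}]\label{lem:sampler}
There are $\delta_T\lesssim d\log^2T/T$ and $1\le\kappa\lesssim1$ such that
\begin{equation}\label{eq:sampler}
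\TV(q_{w,1},p_s)\;\le\;\delta_T+\kappa\,\norm{s-s_w}_w\qquad\text{for all } w\in\Delta,\ s\in\cS .
\end{equation}
\end{lemma}

Appendix~\ref{app:sampler} states the cited theorem and converts it to our norm.

\section{Constrained diffusion models in function space}\label{sec:unparam}

We identify the optimal mixture in Section~\ref{sec:mixture}. Section~\ref{sec:ineq} gives the two inequalities on which our algorithm rests.

\subsection{The unparametrized problem}\label{sec:mixture}

The problem of~\cite{kdr2024} is
\begin{equation}\label{eq:U}\tag{U-LOSS}
\minimize_{s\in\cS}\ \ \ell_0(s)\qquad\text{subject to}\quad \ell_i(s)\le b_i\ \text{ for } i=1,\dots,m.
\end{equation}
Let $F^\star$ be its value. For $\lambda\in\R^m_+$, define
\[
\cL(s,\lambda)=\ell_0(s)+\sum_{i=1}^m\lambda_i(\ell_i(s)-b_i),\quad g(\lambda)=\inf_{s\in\cS}\cL(s,\lambda),\quad
Z_\lambda=1+\norm\lambda_1,\quad w(\lambda)=\frac{(1,\lambda)}{Z_\lambda}.
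\]

\begin{assumption}[Feasibility]\label{as:feasible}
Some $s\in\cS$ satisfies $\ell_i(s)\le b_i$ for $i=1,\dots,m$.
\end{assumption}

\begin{lemma}[Mixture identity]\label{lem:pyth}
For all $w\in\Delta$ and $s\in\cS$, we have $\sum_{i=0}^mw_i\,(\ell_i(s)-\ell_i(s_w))=\norm{s-s_w}_w^2$. Consequently,
\begin{equation}\label{eq:pyth}
\cL(s,\lambda)=g(\lambda)+Z_\lambda\,\norm{s-s_{w(\lambda)}}^2_{w(\lambda)} .
\end{equation}
\end{lemma}

\begin{lemma}[Optimal mixture]\label{lem:opt}
Let Assumption~\ref{as:feasible} hold. Then~\eqref{eq:U} has a unique solution $s^\star$. There is $w^\star\in\Delta$ such that $s^\star=s_{w^\star}$, and $\ell_i(s^\star)=b_i$ whenever $i\ge1$ and $w_i^\star>0$. The mixture $q^\star=q_{w^\star}$ does not depend on the choice of $w^\star$, and $\sup_{\lambda\ge0}g(\lambda)=F^\star$. If $\lambda^\star$ maximizes $g$, then $q^\star=q_{w(\lambda^\star)}$.
\end{lemma}

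The proofs are in Appendix~\ref{app:opt}. Lemma~\ref{lem:opt} extends~\cite[Theorem~1]{kdr2024} to problems that are not strictly feasible, and its last claim shows that $q^\star$ is the target used there. We allow $w_0^\star=0$, which corresponds to infinite multipliers. We write $q_1^\star=q_{w^\star,1}$.

\begin{remark}\label{rem:licq}
Suppose $q^1,\dots,q^m$ are all the classes of a dataset $q^0$. Then $q^\star=q_w$ for some $w$ with $w_0=0$. By Lemma~\ref{lem:pyth}, $s^\star$ minimizes $\sum_{i\ge1}w_i\ell_i$, so $\sum_{i\ge1}w_i\nabla\ell_i(s^\star)=0$. The linear independence required by~\cite[Assumption~5]{kdr2024} therefore fails for every feasible choice of thresholds.
\end{remark}

\subsection{Two inequalities for mixtures}\label{sec:ineq}

Let $N$ be the least number of balls of radius $\sqrt{\beta_1}$ that cover $\mathcal X$, and put $d_\star=\min\{d,\,1+\log N\}$. For an integer $H\ge1$, later the number of dual rounds, define
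\begin{equation}\label{eq:K}
K=4+128\,c_1\log T+256\,c_T\,\bigl(d_\star+\log(2H)\bigr).
\end{equation}
Thus $K=O(\log T)$ as soon as $T\ge d_\star+\log H$.

\begin{lemma}[Data processing for scores]\label{lem:dp}
For all $v,w\in\Delta$,
\[
\norm{s_v-s_w}_v^2\;\le\;K\Bigl(\KL vw+\frac1H\Bigr).
\]
\end{lemma}

The proof is in Appendix~\ref{app:dp}. The additive term is not a discretization error: for fixed $T$ it can be made as small as we like, at a logarithmic cost in $K$. This is why dual training will not degrade the rate $\delta_T$ of the sampler.

\begin{lemma}[Exponential moments of excess losses]\label{lem:central}
Let $w\in\Delta$, $s\in\cS$ and $0<a\le1/K$. Put $e_i=\ell_i(s)-\ell_i(s_w)$, and define $v\in\Delta$ by $v_i\propto w_i\exp(-ae_i)$. Then
\[
\log\sum_{i=0}^mw_i\exp(-ae_i)\;\le\;-a\,\norm{s-s_v}_v^2-(1-aK)\,\KL vw+\frac{aK}H\;\le\;\frac1H .
\]
\end{lemma}

The proof is in Appendix~\ref{app:central}. Lemma~\ref{lem:central} says that no model does much better than $s_w$ on components that carry substantial weight. It takes the place of a bound on the losses.

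\section{Parametrization and dual training}\label{sec:param}

We introduce the parametrized problem in Section~\ref{sec:P}, bound the error at its dual solutions in Section~\ref{sec:static}, and give a finite-time algorithm in Section~\ref{sec:alg}.

\subsection{The parametrized problem}\label{sec:P}

Let $\cS_\Theta=\{\hat s_\theta:\theta\in\Theta\}\subseteq\cS$ be an arbitrary model class. Restricting~\eqref{eq:U} to $\cS_\Theta$ gives a problem that is in general nonconvex. Its dual function is $\bar g(\lambda)=\inf_\theta\cL(\hat s_\theta,\lambda)$, and its dual value is $\bar D^\star=\sup_{\lambda\ge0}\bar g(\lambda)$. Since $\bar g\ge g$, Lemma~\ref{lem:opt} gives $\bar D^\star\ge F^\star$.

\begin{assumption}[Approximation of mixture scores]\label{as:rich}
For every $\lambda\ge0$, we have $\inf_\theta\norm{\hat s_\theta-s_{w(\lambda)}}_{w(\lambda)}\le\nu$.
\end{assumption}

Only scores of mixtures need to be approximated, each under its own distribution. In contrast,~\cite[Assumption~4]{kdr2024} asks for an approximation of every function in the unparametrized class.

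\subsection{Optimality analysis}\label{sec:static}

\begin{theorem}[Optimality of dual solutions]\label{thm:static}
Let Assumptions~\ref{as:bounded}--\ref{as:rich} hold. Suppose $\lambda\ge0$ and $\hat s\in\cS_\Theta$ satisfy
\[
\bar g(\lambda)\ge F^\star-Z_\lambda\,\ed^2\qquad\text{and}\qquad \cL(\hat s,\lambda)\le\bar g(\lambda)+Z_\lambda\,\ea^2 .
\]
Then
\[
\TV(q_1^\star,p_{\hat s})\;\le\;3\delta_T+\kappa\,(2\nu+\ed+\ea).
\]
In particular, every Lagrangian minimizer in $\cS_\Theta$ at every maximizer of $\bar g$ has error at most $3\delta_T+2\kappa\nu$.
\end{theorem}

\begin{corollary}\label{cor:static}
Under the hypotheses of~\cite[Theorem~3]{kdr2024}, the bound~\eqref{eq:new} holds. Their Assumption~5 can be dropped, strict feasibility can be weakened to feasibility, and either one of their Assumptions~3 and~4 suffices.
\end{corollary}

The proofs are in Appendix~\ref{app:static}. The multipliers disappear because parametrization perturbs the dual function by at most $Z_\lambda\nu^2$, while the quadratic term in~\eqref{eq:pyth} carries the same factor $Z_\lambda$.

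Theorem~\ref{thm:static} also covers the projected stochastic ascent of~\cite{kdr2024}. With stepsize $\eta$, training accuracy $\ea^2$ and gradient second moment $S^2$, their Lemma~12 states that the best dual value is, in the limit, at least $\bar D^\star-\eta S^2/2-\ea^2$. The Lagrangian minimizer at the best iterate therefore has limiting error at most
\[
3\delta_T+\kappa\,\bigl(2\nu+\ea+\sqrt{\eta/2}\;S\bigr).
\]

\begin{remark}\label{rem:root}
The bound printed in~\cite[Theorem~4]{kdr2024} contains, up to constants, the term $(R(1+\norm\lambda_1)\nu_0+\ea^2+\eta S^2)/\mu$. Their Lemma~13 obtains this quantity as a bound on a \emph{squared} distance between multipliers, so the argument given there yields its square root, times $\sqrt m$. That is the bound we improve. Theorem~\ref{thm:lower}(ii) shows that the error can indeed be of first order in $\ea$.
\end{remark}

\subsection{A finite-time dual training algorithm}\label{sec:alg}

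Finding a good multiplier raises two difficulties. First, optimal multipliers may be huge or may not exist, so additive steps can be slow. Second, a model that is accurate for $q_w$ may have an enormous loss on a component of small weight, so exponential steps can overshoot. We use a multiplicative step that is exponential when a constraint is satisfied and linear when it is violated:
\[
\psi(x)=\begin{cases}\exp(x),&x\le0,\\ 1+x,&x\ge0.\end{cases}
\]

\begin{algorithm}[ht]
\caption{Multiplicative dual training}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input}: number of rounds $H$, stepsize $\eta$, damping $\rho$.
\State \textbf{Initialize}: $\lambda_i(1)=1/m$ for $i=1,\dots,m$.
\For{$h=1,\dots,H$}
\State Train a model $\hat s(h)$ on the mixture $q_{w(\lambda(h))}$.
\State Compute estimates $\hat z_i(h)$ of the slacks $z_i(h)=\ell_i(\hat s(h))-b_i$.
\State Set $\lambda_i(h+1)=\lambda_i(h)\,\psi(\eta\,\hat z_i(h))/(1+\rho)$ for $i=1,\dots,m$.
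\EndFor
\State \textbf{Output}: $\hat s(J)$, with $J$ drawn independently and uniformly from $\{1,\dots,H\}$.
\end{algorithmic}
\end{algorithm}

The loss $\ell_i$ differs from the denoising loss by a constant. If the thresholds are specified for the denoising loss, a minibatch from $q^i$ gives an unbiased estimate of $z_i(h)$.

\begin{assumption}[Inexact training and noisy slacks]\label{as:oracle}
In each round, with $w=w(\lambda(h))$, the conditional expectation of $\norm{\hat s(h)-s_w}_w^2$ given the earlier rounds is at most $\varepsilon^2$. Given the earlier rounds and $\hat s(h)$, each $\hat z_i(h)$ has mean $z_i(h)$ and variance at most $V$.
\end{assumption}

By~\eqref{eq:pyth} and Assumption~\ref{as:rich}, the training and estimation steps of~\cite{kdr2024} satisfy this with $\varepsilon^2=\nu^2+\ea^2$ and $V\le S^2$. Note that $V$ is the variance of one estimate, whereas $S^2$ sums the second moments of all $m$.

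\begin{theorem}[Finite-time optimality]\label{thm:alg}
Let Assumptions~\ref{as:bounded}, \ref{as:feasible} and~\ref{as:oracle} hold, let $K$ be given by~\eqref{eq:K}, and put $\Lambda=5+\log(mH)$. Run Algorithm~\ref{alg:main} with
\[
\eta=\min\Bigl\{\frac1{2K},\sqrt{\frac{\Lambda}{VH}}\Bigr\},\qquad \rho=2\eta\varepsilon^2+\frac{\eta^2V}2+\frac2H ,
\]
where $\eta=1/(2K)$ if $V=0$. Then
\[
\E\,\TV\bigl(q_1^\star,p_{\hat s(J)}\bigr)\;\le\;\delta_T+\kappa\left(3\varepsilon+2\sqrt{\frac{K\Lambda}{H}}+2\Bigl(\frac{V\Lambda}{H}\Bigr)^{1/4}\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:alg}. Suppose $T\ge d_\star+\log H$, and that the minibatches are large enough for $V\le\varepsilon^2$. Then $H=O(\varepsilon^{-2}\log T\,\log(mT/\varepsilon))$ rounds give error $\delta_T+O(\varepsilon)$. Up to a constant, this is the guarantee we would have if $q^\star$ were known in advance and we trained on it directly. No feasibility margin, condition number or bound on the losses enters the number of rounds.

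\section{Lower bounds}\label{sec:lower}

Call a dual method \emph{slack-based} if it chooses $\lambda(1),\dots,\lambda(H)$ and a final multiplier as possibly randomized functions of the preceding slack estimates alone, and returns the model trained at the final multiplier. Such a method sees the thresholds only through the slacks. Projected dual ascent and Algorithm~\ref{alg:main} choose their multipliers in this way.

\begin{theorem}[Tightness]\label{thm:lower}
Each of the following holds for strictly feasible instances with $m=1$.
\begin{itemize}
\item[(i)] For every $\nu\in(0,1]$ there is an instance satisfying Assumption~\ref{as:rich} in which every $\hat s\in\cS_\Theta$ has $\TV(q_1^\star,p_{\hat s})\ge\nu/3-\delta_T$.
\item[(ii)] There are $q^0,q^1$ such that, for every $\epsilon\in(0,1]$, some threshold has the following properties with $\cS_\Theta=\cS$. The multiplier $\lambda=0$ satisfies $\bar g(0)\ge\bar D^\star-\epsilon^2$, yet its exact Lagrangian minimizer has error at least $\epsilon/12-\delta_T$. Moreover, projected dual ascent started at $0$, with exact slacks and $\ea=\epsilon$, can remain at $0$ forever.
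\item[(iii)] For $0<V\le H$ there are two instances, with exact training and Gaussian slack noise of variance $V$, such that every slack-based method has expected error at least $(V/H)^{1/4}/24$ on one of them.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Parts (i) and (ii) show that the linear dependence on $\nu$ and $\ed$ in Theorem~\ref{thm:static} cannot be improved. Part (iii) shows that the noise term of Theorem~\ref{thm:alg} is optimal among slack-based methods up to the factor $\Lambda^{1/4}$.

\section{Conclusion}

Dual training of a constrained diffusion model has, up to a constant, the same TV guarantee as unconstrained training on the optimal mixture. Feasibility is the only condition needed on the constraints. A multiplicative update attains this accuracy in a number of rounds that is logarithmic in the number of constraints.

As in~\cite{kdr2024}, we treat the training of each network as a subroutine of given accuracy, and we have not tested Algorithm~\ref{alg:main} experimentally. Three questions remain open: (i) whether the term $H^{-1/2}$ can be accelerated when the slacks are exact; (ii) whether $\rho$ can be chosen without an upper bound on $\varepsilon$; and (iii) whether similar bounds hold for the reverse-KL and reward constraints of~\cite{khdr2025}.

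\begin{thebibliography}{99}\small
\bibitem{arimoto1972} S.~Arimoto. An algorithm for computing the capacity of arbitrary discrete memoryless channels. \emph{IEEE Trans. Inf. Theory}, 18(1), 1972.
\bibitem{banerjee2005} A.~Banerjee, S.~Merugu, I.~S. Dhillon, and J.~Ghosh. Clustering with Bregman divergences. \emph{JMLR}, 6, 2005.
\bibitem{blahut1972} R.~E. Blahut. Computation of channel capacity and rate-distortion functions. \emph{IEEE Trans. Inf. Theory}, 18(4), 1972.
\bibitem{chamon2023} L.~F.~O. Chamon, S.~Paternain, M.~Calvo-Fullana, and A.~Ribeiro. Constrained learning with non-convex losses. \emph{IEEE Trans. Inf. Theory}, 69(3), 2023.
\bibitem{ccdr2026} F.~Chen, S.~Chewi, C.~Daskalakis, and A.~Rakhlin. High-accuracy sampling for diffusion models and log-concave distributions. arXiv:2602.01338, 2026.
\bibitem{cheng2026} Z.~Cheng et al. Multi-objective learning for diffusion models: A statistical theory under semi-supervised learning. arXiv:2605.25210, 2026.
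\bibitem{elenter2024} J.~Elenter, L.~F.~O. Chamon, and A.~Ribeiro. Near-optimal solutions of constrained learning problems. In \emph{ICLR}, 2024. arXiv:2403.11844.
\bibitem{hur2026} S.~Hadou, Y.~B. Uslu, and A.~Ribeiro. Constrained diffusion models with primal-dual inference. arXiv:2606.17192, 2026.
\bibitem{ho2020} J.~Ho, A.~Jain, and P.~Abbeel. Denoising diffusion probabilistic models. In \emph{NeurIPS}, 2020.
\bibitem{hla2026} Z.~Huan, P.~Y. Lu, and S.~Aeron. Primal-dual flow matching for sample-wise constrained generation. arXiv:2610.12699, 2026.
\bibitem{jzl2025} Y.~Jiao, Y.~Zhou, and G.~Li. Optimal convergence analysis of DDPM for general distributions. arXiv:2510.27562, 2025.
\bibitem{kdr2024} S.~Khalafi, D.~Ding, and A.~Ribeiro. Constrained diffusion models via dual training. In \emph{NeurIPS}, 2024. arXiv:2408.15094.
\bibitem{khdr2025} S.~Khalafi, I.~Hounie, D.~Ding, and A.~Ribeiro. Composition and alignment of diffusion models using constrained learning. In \emph{NeurIPS}, 2025. arXiv:2508.19104.
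\bibitem{krd2026} S.~Khalafi, A.~Ribeiro, and D.~Ding. Unlearning in diffusion models: A unified framework with KL divergence and likelihood constraints. arXiv:2605.30825, 2026.
\bibitem{liyan2025} G.~Li and Y.~Yan. $O(d/T)$ convergence theory for diffusion probabilistic models under minimal assumptions. arXiv:2409.18959.
\bibitem{lyu2009} S.~Lyu. Interpretation and generalization of score matching. In \emph{UAI}, 2009.
\bibitem{song2021} Y.~Song, C.~Durkan, I.~Murray, and S.~Ermon. Maximum likelihood training of score-based diffusion models. In \emph{NeurIPS}, 2021.
\bibitem{thudi2024} A.~Thudi and C.~J. Maddison. MixMax: Distributional robustness in function space via optimal data mixtures. arXiv:2406.01477, 2024.
\bibitem{vanerven2015} T.~van Erven, P.~D. Gr\"unwald, N.~A. Mehta, M.~D. Reid, and R.~C. Williamson. Fast rates in statistical and online learning. \emph{JMLR}, 16, 2015.
\end{thebibliography}

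\newpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Details on the schedule}\label{app:schedule}

Put $\tau_t=\beta_t/\sigma_t^2$. We check the standard estimate
\begin{equation}\label{eq:tau}
c_T/2\le\tau_t\le2c_T\qquad\text{for } t=2,\dots,T.
\end{equation}
Let $\gamma_t=\min\{\beta_1(1+c_T)^{t-1},1\}$, so that $\beta_1=\gamma_1$ and $\beta_t=c_T\gamma_t$ for $t\ge2$. Let $B_t=\sum_{j\le t}\beta_j$. Summing a geometric series gives $B_t\le\beta_1(1+c_T)^t$. Hence $\sigma_t^2\le\min\{B_t,1\}\le2\gamma_t$. Conversely, $\gamma_t-\gamma_{t-1}\le\beta_t$ gives $B_t\ge\gamma_t$. Since $1/\bar\alpha_t\ge1+B_t$, we get $\sigma_t^2\ge\gamma_t/(1+\gamma_t)\ge\gamma_t/2$. This proves~\eqref{eq:tau}.

The weights in~\cite[Appendix~A]{kdr2024} are $\beta_t\sigma_t^2/(2\alpha_t\sigma_{t-1}^2)=\beta_t/(2(1-\tau_t))$. They lie in $[\beta_t/2,\beta_t]$ because $\tau_t\le1/2$.

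\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:sampler}}\label{app:sampler}

\begin{proof}
Theorem~1 of~\cite{jzl2025} applies to the schedule and backward process of Section~\ref{sec:process}. For any data distribution with second moment at most a fixed power of $T$ and forward marginals $q_t$, it gives
\[
\TV(q_1,p_s)\;\lesssim\;\frac{d\log^2T}{T}+\Bigl(\frac{\log T}{T}\sum_{t=2}^T\sigma_t^2\,\E_{x\sim q_t}\norm{s(x,t)-\nabla\log q_t(x)}^2\Bigr)^{1/2}.
\]
We have indexed the sum by the steps at which the sampler calls the score, as in their proof. Every $q_w$ satisfies the moment condition by Assumption~\ref{as:bounded}. By~\eqref{eq:tau}, $\sigma_t^2\log T/T\le2\beta_t/c_1\le4\omega_t/c_1$, which gives~\eqref{eq:sampler}.
\end{proof}

\subsection{Proofs of Lemmas~\ref{lem:pyth} and~\ref{lem:opt}}\label{app:opt}

\begin{proof}[Proof of Lemma~\ref{lem:pyth}]
Expand $\norm{(s-s_w)+(s_w-s^i)}^2$ in each $\ell_i(s)$. The cross terms cancel pointwise, because $\sum_iw_iq^i_t\,s^i=\nabla q_{w,t}=q_{w,t}\,s_w$. This is the first identity. For~\eqref{eq:pyth}, note that $\cL(s,\lambda)$ and $Z_\lambda\sum_iw_i(\lambda)\ell_i(s)$ differ by a quantity independent of $s$.
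\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Each $\ell_i$ is convex and continuous on $\cS$. A feasible minimizing sequence has all $m+1$ losses bounded, so it is bounded in $\cS$. Any weak limit point solves~\eqref{eq:U}. The solution is unique because the densities $q^0_t$ are positive, which makes $\ell_0$ strictly convex.

Put $b_0=F^\star$. The set
\[
\{u\in\R^{m+1}:\text{ some } s\in\cS \text{ has } \ell_i(s)-b_i<u_i\text{ for all } i=0,\dots,m\}
\]
is open, convex and closed under increasing coordinates, and it does not contain $0$. Separating it from $0$ gives $w^\star\in\Delta$ with $\sum_iw_i^\star(\ell_i(s)-b_i)\ge0$ for all $s$. At $s=s^\star$ every summand is nonpositive, so every summand vanishes. Thus $s^\star$ minimizes $\sum_iw_i^\star\ell_i$, and $s^\star=s_{w^\star}$ by Lemma~\ref{lem:pyth}.

The score $s_w(\cdot,2)$ determines the smooth positive density $q_{w,2}$, which determines $q_w$ through its characteristic function. Hence $q^\star$ depends only on $s^\star$.

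Weak duality gives $g\le F^\star$. If $w_0^\star>0$, then $\lambda_i=w_i^\star/w_0^\star$ gives $g(\lambda)=\cL(s^\star,\lambda)=F^\star$. If $w_0^\star=0$, take $\lambda_i=nw_i^\star$. Then $\cL(s,\lambda)=\ell_0(s)+n\norm{s-s^\star}^2_{w^\star}$, and pointwise minimization gives
\[
g(\lambda)=\sum_{t=2}^T\omega_t\int\frac{q_t^0\cdot n\,q_{w^\star,t}}{q_t^0+n\,q_{w^\star,t}}\;\norm{s^0(x,t)-s^\star(x,t)}^2\,dx .
\]
By monotone convergence this tends to $\ell_0(s^\star)=F^\star$ as $n\to\infty$.

Finally, if $g(\lambda^\star)=F^\star$, then $\cL(s^\star,\lambda^\star)\le F^\star=g(\lambda^\star)$. So $s^\star=s_{w(\lambda^\star)}$ by~\eqref{eq:pyth}, and $q^\star=q_{w(\lambda^\star)}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:dp}}\label{app:dp}

Write $\overline W_t=(x_t-\sqrt{\bar\alpha_t}\,x_0)/\sigma_t$. It is a standard Gaussian vector independent of $x_0$. We first locate $x_0$ from $x_t$ by a rule that does not depend on the mixture.

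\begin{lemma}[Localization]\label{lem:loc}
For each $t$ there is a measurable map $\pi_t:\R^d\to\R^d$ such that $U=(\sqrt{\bar\alpha_t}\,x_0-\pi_t(x_t))/\sigma_t$ satisfies $\E[\exp(\norm U^2/16)\mid x_0]\le \exp(d_\star)$ for every $x_0\in\mathcal X$.
\end{lemma}

\begin{proof}
If $d_\star=d$, take $\pi_t(x)=x$. Then $U=-\overline W_t$, and the expectation is $(8/7)^{d/2}\le\exp(d)$.

Otherwise let $n_1,\dots,n_N$ be the centers of the cover. Let $\pi_t(x)$ be the point $\sqrt{\bar\alpha_t}\,n_j$ nearest to $x$, with ties broken by index. Fix $x_0$ and put $U_j=\sqrt{\bar\alpha_t}(x_0-n_j)/\sigma_t$. Since $\sigma_t^2\ge\beta_1$, some index $k$ has $\norm{U_k}\le1$. The selected index minimizes $\norm{U_j+\overline W_t}$, so the quantity
\[
Q_j=\norm{U_k}^2-\norm{U_j}^2+2\langle\overline W_t,U_k-U_j\rangle
\]
is nonnegative at that index. Therefore $\exp(\norm U^2/16)\le\sum_j\exp(\norm{U_j}^2/16+Q_j/8)$. The $j$th summand has expectation
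\[
\exp\Bigl(\frac{\norm{U_k}^2}8-\frac{\norm{U_j}^2}{16}+\frac{\norm{U_k-U_j}^2}{32}\Bigr)\le\exp\Bigl(\frac{3\norm{U_k}^2}{16}\Bigr)\le\exp(1).
\]
The total is at most $\exp(1+\log N)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dp}]
We may assume $\KL vw<\infty$. For $u\in\{v,w\}$, let $\E_u$ denote expectation for the forward process started from $q_u$. Let $D_t(x)$ be the KL divergence of the conditional law of $x_{t-1}$ given $x_t=x$ under $v$ from the same law under $w$. The forward kernel does not depend on the mixture. Applying the chain rule to $(x_{t-1},x_t)$ in both orders gives
\[
\E_vD_t(x_t)=\KL{q_{v,t-1}}{q_{w,t-1}}-\KL{q_{v,t}}{q_{w,t}} .
\]
Each divergence on the right is at most $\KL vw$ by data processing. Hence
\begin{equation}\label{eq:telescope}
\sum_{t=2}^T\E_vD_t(x_t)\le\KL vw .
\end{equation}

\emph{Step 1: the score as a posterior mean.}
Fix $t\ge2$, take $U$ from Lemma~\ref{lem:loc}, and put
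\[
M_u(x)=\E_u[\norm U^2\mid x_t=x],\qquad M=M_v+M_w,\qquad \Gamma(x)=\beta_t\norm{s_v(x,t)-s_w(x,t)}^2 .
\]
The pair $(W_t,\overline W_t)$ is jointly Gaussian with cross-covariance $\sqrt{\tau_t}\,I$. So $W_t=\sqrt{\tau_t}\,\overline W_t+\sqrt{1-\tau_t}\,\xi$, where $\xi$ is standard Gaussian and independent of $(x_0,x_t)$. Define
\[
Y=\sqrt{\tau_t}\;\frac{x_t-\pi_t(x_t)}{\sigma_t}-W_t=\sqrt{\tau_t}\,U-\sqrt{1-\tau_t}\,\xi .
\]
The first expression shows that $Y$ is a fixed function of $(x_{t-1},x_t)$. Tweedie's formula $s_u(x,t)=-\E_u[\overline W_t\mid x_t=x]/\sigma_t$ gives $\E_u[W_t\mid x_t=x]=-\sqrt{\beta_t}\,s_u(x,t)$. Hence
\begin{equation}\label{eq:means}
\Gamma(x)=\bigl\lVert\E_v[Y\mid x_t=x]-\E_w[Y\mid x_t=x]\bigr\rVert^2 .
\end{equation}

\emph{Step 2: two pointwise bounds.}
Since $\E_u[Y\mid x_t]=\sqrt{\tau_t}\,\E_u[U\mid x_t]$, equation~\eqref{eq:means} and Jensen's inequality give $\Gamma\le2\tau_tM$.

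For densities $P,Q$ and a real function $f$, write $P-Q=(\sqrt P-\sqrt Q)(\sqrt P+\sqrt Q)$. The Cauchy--Schwarz inequality and $\int(\sqrt P-\sqrt Q)^2\le\KL PQ$ give
\[
(\E_Pf-\E_Qf)^2\le2\,\KL PQ\,(\E_Pf^2+\E_Qf^2).
\]
Apply this to the two conditional laws of $x_{t-1}$ given $x_t=x$, with $f$ the component of $Y$ along the difference of means in~\eqref{eq:means}. The second expression for $Y$ gives $\E_u[f^2\mid x_t=x]\le1+\tau_tM_u(x)$. Thus $\Gamma\le(4+2\tau_tM)D_t$.

Put $A=16(d_\star+\log(2H))$. We use the second bound where $M\le4A$. Elsewhere we use the first, together with $M\le2(M-2A)$. This gives, at every $x$,
\begin{equation}\label{eq:split}
\Gamma\le(4+8\tau_tA)\,D_t+4\tau_t\bigl[(M_v-A)_++(M_w-A)_+\bigr].
\end{equation}

\emph{Step 3: the tails.}
Conditional Jensen's inequality and Lemma~\ref{lem:loc} give
\[
\E_u\exp\Bigl(\frac{(M_u(x_t)-A)_+}{16}\Bigr)\le1+\exp\Bigl(d_\star-\frac A{16}\Bigr)=1+\frac1{2H}.
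\]
The Donsker--Varadhan inequality $\E_Pf\le\KL PQ+\log\E_Q\exp(f)$ then gives
\[
\E_v(M_u(x_t)-A)_+\le16\Bigl(\KL{q_{v,t}}{q_{u,t}}+\frac1{2H}\Bigr),\qquad u\in\{v,w\}.
\]
Taking expectations in~\eqref{eq:split}, we obtain
\[
\E_v\Gamma(x_t)\le(4+8\tau_tA)\,\E_vD_t(x_t)+64\,\tau_t\Bigl(\KL vw+\frac1H\Bigr).
\]
Sum over $t$, using $\omega_t\le\beta_t$, $\tau_t\le2c_T$ and~\eqref{eq:telescope}:
\[
\norm{s_v-s_w}_v^2\le(4+16c_TA)\,\KL vw+128\,c_1(\log T)\Bigl(\KL vw+\frac1H\Bigr).
\]
The two coefficients add up to $K$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:central}}\label{app:central}

\begin{proof}
By the definition of $v$,
\[
\log\sum_iw_i\exp(-ae_i)=-a\sum_iv_ie_i-\KL vw .
\]
Lemma~\ref{lem:pyth} with weights $v$, applied to $s$ and to $s_w$, gives $\sum_iv_ie_i=\norm{s-s_v}_v^2-\norm{s_w-s_v}_v^2$. Bounding the last norm by Lemma~\ref{lem:dp} proves the first inequality. The second follows from $aK\le1$.
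\end{proof}

\subsection{Proofs of Theorem~\ref{thm:static} and Corollary~\ref{cor:static}}\label{app:static}

\begin{proof}[Proof of Theorem~\ref{thm:static}]
Write $w=w(\lambda)$ and $Z=Z_\lambda$. By~\eqref{eq:pyth} and Assumption~\ref{as:rich}, $\bar g(\lambda)-g(\lambda)\le Z\nu^2$. Since $s^\star$ is feasible, $\cL(s^\star,\lambda)\le F^\star\le\bar g(\lambda)+Z\ed^2$. Applying~\eqref{eq:pyth} to $s^\star$ and to $\hat s$, and dividing by $Z$, gives
\[
\norm{s^\star-s_w}_w^2\le\nu^2+\ed^2,\qquad\norm{\hat s-s_w}_w^2\le\nu^2+\ea^2 .
\]
Now use~\eqref{eq:sampler} three times, recalling that $s^\star$ is the exact score of $q^\star$:
\begin{align*}
\TV(q_1^\star,p_{\hat s})&\le\TV(q_1^\star,p_{s^\star})+\TV(p_{s^\star},q_{w,1})+\TV(q_{w,1},p_{\hat s})\\
&\le\delta_T+\bigl(\delta_T+\kappa(\nu+\ed)\bigr)+\bigl(\delta_T+\kappa(\nu+\ea)\bigr).
\end{align*}
At a maximizer of $\bar g$ we may take $\ed=0$, because $\bar D^\star\ge F^\star$.
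\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:static}]
Dividing all losses and thresholds by $\sum_t\omega_t$ changes neither the dual maximizers nor the Lagrangian minimizers. Assumption~4 of~\cite{kdr2024}, as used in their Lemma~8, approximates each $s_{w(\lambda)}$ within $\nu_0$ in the normalized $L_2$ norm under every $q^i$. Since $\sum_t\omega_t\le c_1\log T$, it implies our Assumption~\ref{as:rich} with $\nu^2=c_1\nu_0^2\log T$. Their Assumption~3 provides, for each $\lambda$, a model whose squared score error under $q_{w(\lambda)}$, averaged uniformly over $t$, is at most $\es^2$. Since $\omega_t\le c_T$, it implies our Assumption~\ref{as:rich} with $\nu^2=c_1\es^2\log T$. Now apply Theorem~\ref{thm:static} and Lemma~\ref{lem:sampler}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The function $\psi$ is positive, increasing and convex. Both $\psi$ and $-\log\psi$ have $1$-Lipschitz derivatives. For all real $x$,
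\begin{equation}\label{eq:psi}
\psi(x)\le\exp(x),\qquad\psi(x)\le2x+\exp(-x),\qquad-\log\psi(x)\le\exp(-x)-1 .
\end{equation}
For $x\le0$, the second inequality is $\sinh x\le x$. For $x\ge0$, the third follows by integrating $1/(1+x)\ge\exp(-x)$. The remaining cases follow from $\exp(y)\ge1+y$.

\begin{proof}
Take $w^\star$ from Lemma~\ref{lem:opt}. An optimal multiplier need not exist, so we compare the iterates with a truncated one. With $1/0=\infty$, put
\[
Z^\circ=\min\{H,1/w_0^\star\}\ge1,\qquad\lambda_i^\circ=Z^\circ w_i^\star\quad(i=0,\dots,m),
\]
and, with $0\log0=0$,
\[
\Phi(\lambda)=\sum_{i=1}^m\Bigl(\lambda_i^\circ\log\frac{\lambda_i^\circ}{\lambda_i}-\lambda_i^\circ+\lambda_i\Bigr)\ge0 .
\]
Since $\lambda_i(1)=1/m$ and $\lambda_i^\circ\le H$,
\begin{equation}\label{eq:init}
\Phi(\lambda(1))\le Z^\circ\log(mH)+1\le Z^\circ\,(1+\log(mH)).
\end{equation}

Fix a round $h$. Abbreviate $\lambda=\lambda(h)$, $\lambda'=\lambda(h+1)$, $s=\hat s(h)$, $z_i=z_i(h)$, $Z=Z_\lambda$ and $w=w(\lambda)$. Set $\lambda_0=1$, so that $\lambda_i=Zw_i$ for $i=0,\dots,m$. For these $i$, put
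\[
u_i=\ell_i(s)-\ell_i(s^\star),\qquad f_i=\frac{\psi(\eta u_i)}{1+\rho}.
\]
Let $\E'$ denote expectation given the earlier rounds and $s$.

\emph{Step 1: the change in potential.}
By the update rule,
\[
\Phi(\lambda')-\Phi(\lambda)=\sum_{i=1}^m\Bigl[-\lambda_i^\circ\log\frac{\psi(\eta\hat z_i)}{1+\rho}+\lambda_i\Bigl(\frac{\psi(\eta\hat z_i)}{1+\rho}-1\Bigr)\Bigr].
\]
If $\phi$ has a $1$-Lipschitz derivative, Assumption~\ref{as:oracle} gives $\E'\phi(\eta\hat z_i)\le\phi(\eta z_i)+\eta^2V/2$. We use this for $\phi=\psi$ and $\phi=-\log\psi$. By Lemma~\ref{lem:opt}, $z_i\le u_i$ for $i\ge1$, with equality if $\lambda_i^\circ>0$. As $\psi$ is increasing,
\[
\E'\Phi(\lambda')-\Phi(\lambda)\le\sum_{i=1}^m\bigl[-\lambda_i^\circ\log f_i+\lambda_i(f_i-1)\bigr]+\frac{\eta^2V}2\Bigl(Z^\circ+\frac Z{1+\rho}\Bigr).
\]
The missing summand $i=0$ satisfies
\[
-\lambda_0^\circ\log f_0+f_0-1\ge-Z^\circ/H .
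\]
Indeed, if $Z^\circ=1/w_0^\star$, then $\lambda_0^\circ=1$ and the left side is nonnegative. Otherwise $Z^\circ=H$ and $\lambda_0^\circ\in[0,1]$, so $f_0\ge\lambda_0^\circ\log f_0$ and the left side is at least $-1$. We may therefore include $i=0$ in the sum at a cost of $Z^\circ/H$. Using $\log(1+\rho)\le\rho$, we get
\begin{equation}\label{eq:step}
\begin{aligned}
\E'\Phi(\lambda')-\Phi(\lambda)\le{}&Z^\circ\Bigl[-\sum_{i=0}^mw_i^\star\log\psi(\eta u_i)+\rho+\frac{\eta^2V}2+\frac1H\Bigr]\\
&+\frac Z{1+\rho}\Bigl[\sum_{i=0}^mw_i\,\psi(\eta u_i)+\frac{\eta^2V}2-1-\rho\Bigr].
\end{aligned}
\end{equation}

\emph{Step 2: the second bracket.}
Put $e_i=\ell_i(s)-\ell_i(s_w)$ and $e_i^\star=\ell_i(s^\star)-\ell_i(s_w)$, so that $u_i=e_i-e_i^\star$. By convexity and~\eqref{eq:psi},
\[
\psi(\eta u_i)\le\tfrac12\psi(2\eta e_i)+\tfrac12\psi(-2\eta e_i^\star)\le2\eta e_i+\tfrac12\exp(-2\eta e_i)+\tfrac12\exp(-2\eta e_i^\star).
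\]
Average with weights $w$. Lemma~\ref{lem:pyth} evaluates the first term, and Lemma~\ref{lem:central} with $a=2\eta\le1/K$ bounds the other two. Hence
\[
\sum_{i=0}^mw_i\,\psi(\eta u_i)\le2\eta\norm{s-s_w}_w^2+\exp(1/H)\le2\eta\norm{s-s_w}_w^2+1+\frac2H .
\]
By the choice of $\rho$, the second bracket in~\eqref{eq:step} is at most $2\eta(\norm{s-s_w}_w^2-\varepsilon^2)$. Given the earlier rounds, $Z$ is fixed and this bound has nonpositive expectation.

\emph{Step 3: the first bracket.}
Apply Lemma~\ref{lem:central} with weights $w^\star$ and $a=\eta$. Let $v$ be the resulting vector and put
\[
\mathcal D_h=\eta\,\norm{s-s_v}_v^2+\tfrac12\KL v{w^\star}.
\]
Since $s^\star=s_{w^\star}$ and $\eta K\le1/2$, the lemma and~\eqref{eq:psi} give
\[
-\sum_{i=0}^mw_i^\star\log\psi(\eta u_i)\le\exp\Bigl(-\mathcal D_h+\frac1{2H}\Bigr)-1\le\exp(-\mathcal D_h)-1+\frac1H .
\]
As $\eta^2V/2+2/H\le\rho$, the first bracket in~\eqref{eq:step} is at most $\exp(-\mathcal D_h)-1+2\rho$. Take expectations in~\eqref{eq:step}, sum over $h$, and use $\Phi\ge0$ and~\eqref{eq:init}. The factor $Z^\circ$ cancels, leaving
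\begin{equation}\label{eq:avg}
\E\bigl[1-\exp(-\mathcal D_J)\bigr]\le2\rho+\frac{1+\log(mH)}H=4\eta\varepsilon^2+\eta^2V+\frac\Lambda H .
\end{equation}

\emph{Step 4: total variation.}
In round $h$, compare both $q_1^\star$ and $p_s$ with $q_{v,1}$. Data processing, Pinsker's inequality, \eqref{eq:sampler} and the Cauchy--Schwarz inequality give
\[
\TV(q_1^\star,p_s)\le\sqrt{\tfrac12\KL v{w^\star}}+\delta_T+\kappa\norm{s-s_v}_v\le\delta_T+\sqrt{(1+\kappa^2/\eta)\,\mathcal D_h}.
\]
Also $\TV\le1$, and $1+\kappa^2/\eta\le9\kappa^2/(8\eta)$ because $\eta\le1/8$ and $\kappa\ge1$. Since $\min\{x,1\}\le1.6\,(1-\exp(-x))$ for $x\ge0$,
\[
\bigl(\TV(q_1^\star,p_s)-\delta_T\bigr)_+^2\le\frac{9\kappa^2}{8\eta}\min\{\mathcal D_h,1\}\le\frac{2\kappa^2}\eta\bigl(1-\exp(-\mathcal D_h)\bigr).
\]
By~\eqref{eq:avg} and Jensen's inequality,
\[
\E\,\TV(q_1^\star,p_{\hat s(J)})\le\delta_T+\kappa\sqrt{8\varepsilon^2+2\eta V+\frac{2\Lambda}{\eta H}} .
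\]
Our choice of $\eta$ gives $2\eta V+2\Lambda/(\eta H)\le4K\Lambda/H+4\sqrt{V\Lambda/H}$. Subadditivity of the square root completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
For $r\in(0,1]$, let $q^0$ and $q^1$ be the point masses at $0$ and at a point $y$ with $\norm y=r\sqrt{\beta_1/\alpha_1}$. At time $1$ they become Gaussians whose means are $r$ standard deviations apart. The standard normal density exceeds $1/3$ on $[-1/2,1/2]$, so
\begin{equation}\label{eq:sep}
\TV(q_1^0,q_1^1)\ge r/3 .
\end{equation}
The difference $s^1-s^0=\sqrt{\bar\alpha_t}\,y/\sigma_t^2$ does not depend on $x$. Hence $G=\norm{s^1-s^0}_w$ does not depend on $w$, and
\[
G^2\le\norm y^2\sum_{t=2}^T\frac{\beta_t\bar\alpha_t}{\sigma_t^4}\le\norm y^2\sum_{t=2}^T\Bigl(\frac{\bar\alpha_{t-1}}{\sigma_{t-1}^2}-\frac{\bar\alpha_t}{\sigma_t^2}\Bigr)\le r^2 .
\]
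For $a\ge0$ we have
\[
s_{w(a)}=s^0+P_a\,(s^1-s^0),\qquad P_a=\frac{a\,q_t^1}{q_t^0+a\,q_t^1}\in[0,1).
\]
Let $I_a$ be the instance with threshold $b_1=\ell_1(s_{w(a)})\in(0,G^2]$. It is strictly feasible because $\ell_1(s^1)=0$. The model $s_{w(a)}$ minimizes $\cL(\cdot,a)$ and meets the constraint with equality, so it is the solution $s^\star$ of $I_a$.

(i) Take $r=\nu$, the instance $I_0$, and $\cS_\Theta=\{s^1\}$. Assumption~\ref{as:rich} holds since $\norm{s^1-s_w}_w\le G\le\nu$. Here $q^\star=q^0$, while $p_{s^1}$ is within $\delta_T$ of $q_1^1$. The claim follows from~\eqref{eq:sep}.

(ii) Take $r=1$ and the instance $I_a$ with $a=\epsilon/2$. We have $P_a\le a\,q_t^1/q_t^0$ and
\[
\E_{q_t^0}(q_t^1/q_t^0)^2=\exp(\bar\alpha_t\norm y^2/\sigma_t^2)\le\exp(1).
\]
Hence $\bar D^\star=F^\star=\ell_0(s^\star)\le\exp(1)\,a^2G^2\le\epsilon^2$, while $\bar g(0)=0$. The exact minimizer at $\lambda=0$ is $s^0$, and~\eqref{eq:sep} gives
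\[
\TV(q_1^\star,p_{s^0})\ge\frac a{1+a}\cdot\frac13-\delta_T\ge\frac\epsilon{12}-\delta_T .
\]
Moreover $\cL(s^\star,0)\le\bar g(0)+\epsilon^2$, so the training step may return $s^\star$ at $\lambda=0$. Its slack is zero, and projected ascent does not move.

(iii) Take $r=(V/H)^{1/4}$ and the instances $I_0$ and $I_1$. By~\eqref{eq:sep}, their targets are at least $r/6$ apart at time $1$. Exact training at $\lambda$ returns $s_{w(\lambda)}$ in both instances, and the two slacks differ by a constant of size at most $G^2\le r^2$. Add independent $\mathcal N(0,V)$ noise to each slack.

Let $\Pi_0$ and $\Pi_1$ be the laws of the transcript, including the method's own randomness. The chain rule gives $\KL{\Pi_0}{\Pi_1}\le Hr^4/(2V)=1/2$, so $\TV(\Pi_0,\Pi_1)\le1/2$. The output model is the same function of the transcript in both instances. For each transcript, its errors for the two targets add up to at least $r/6$. Integrating against $\min\{\Pi_0,\Pi_1\}$, which has mass at least $1/2$, shows that the two expected errors add up to at least $r/12$. One of them is therefore at least $r/24$.
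\end{proof}

\end{document}
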